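# A Product Law for Private Fine-tuning: Tight Bounds for Linear Probing, Full Fine-tuning and Their Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained by running differentially private linear probing (DP-LP) before private full fine-tuning (DP-FFT). We study clipped noisy gradient descent on a high-dimensional 2-layer linear network, and optimize over all learning rate, clipping and noise schedules. Let $\gamma$ be the error of the pre-trained features, $\alpha$ the scale of the random head, and $b=4n^2\rho/(\pi d^2)$ the normalized privacy budget for $n$ samples in dimension $d$. The optimal error is asymptotically $\gamma$ for DP-LP and $\gamma e^{-b}$ for the two-phase method DP-LP-FFT. For DP-FFT at width $h$ it is $\Theta((\gamma+\alpha^2+h/d)e^{-b})$. With a head of unit scale, the two-phase error is therefore the **product** of the two single-phase errors, up to universal constants. No further alternation of phases improves on it. The lower bound $\gamma e^{-b}$ also holds for nonlinear networks of any depth.

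## 1 Introduction

A publicly pre-trained model is usually adapted to private data in one of three ways. DP-LP trains a new head on frozen features, DP-FFT trains all weights, and DP-LP-FFT does the first and then the second. Tang et al. (2023) observed that the combination can beat both of its parts.

Ke, Hou, Oh and Fanti (2024) attribute this to feature distortion caused by the random head. For 2-layer linear networks they obtain a loss upper bound for DP-LP-FFT that can be smaller than their upper bounds for the other two methods. They point out that upper bounds cannot rank the methods, and they leave open the problem of proving lower bounds without their zeroth-order approximation. Three questions remain: (1) Does DP-LP-FFT win when every method is well tuned? (2) How large can its advantage be, and can more phases enlarge it? (3) How much of the handicap of DP-FFT is due to the random head?

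An analysis that settles these questions needs two properties.

1. **It covers every schedule.** Otherwise a separation could be an artifact of poor tuning.
2. **It keeps the clipping and the noise.** Clipping ties the progress of the head to the noise received by the backbone, and this tie causes the separation.

**Main contributions.**

1. **A limit on feature learning.** In Section 3 we show that a budget $b$ reduces the feature error by a factor of at most $e^{b}$, whatever network sits above the first layer.
2. **A lower bound on feature distortion.** Every DP-FFT run that learns the task ends with feature error $\Omega((\gamma+\alpha^2+h/d)e^{-b})$. When $\alpha=1$, the quality of pre-training affects its optimal error by only a constant factor.
3. **Matching convergence rates.** In Section 4 we attain the first bound with its exact constant and the second up to a universal constant.
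4. **The product law and the optimal allocation.** In Section 5 we show that DP-LP-FFT can square the error of the better single-phase method, and can do no more. We also find its optimal error for every split of the budget.

### 1.1 Related Work

Kumar et al. (2022) analyze probing before fine-tuning without privacy, with a focus on out-of-distribution error. Under privacy, Ganesh et al. (2023) show that pre-training can be necessary, and Wang et al. (2024) analyze training of the last layer. Neither ranks the three methods. The closest work is Ke et al. (2024), from which we take the model and the measure of feature quality. Mehta et al. (2022) found empirically that zero-initialized heads and a single full-batch step work well, which our case $\alpha=0$ reflects.

For one-layer linear regression, Varshney et al. (2022) and Brown et al. (2024) give nearly optimal private gradient methods. Bombari et al. (2025) reach the minimax rate under label noise using small clipping thresholds and decaying learning rates, and our schedules use both devices. Asi et al. (2022) show that interpolation permits exponentially small private error. Nishikawa et al. (2026) prove a lower bound for private gradient descent with a constant learning rate and a large clipping threshold. Biccari and Song (2026) treat the noise schedule as an optimal control problem. To our knowledge, no earlier work separates DP-LP-FFT from both of its parts or bounds its possible advantage.

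Our fine-tuning schedule is an analogue of the feedback code of Schalkwijk and Kailath (1966). Gaussian channel arguments like the one in Proposition 5.3 were used for optimization lower bounds by Jha et al. (2021). Our main lower bounds combine the Newtonian potential with the Hölder change of measure familiar from Rényi privacy (Mironov, 2017).

## 2 Modeling Differentially Private Fine-tuning

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm{clip}_C(u)=\min(1,C/\|u\|)u$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability.

The network is $f(x)=v^\top W^\top x$, with backbone $W\in\mathbb R^{d\times h}$, head $v\in\mathbb R^h$ and losses $\ell_i=\frac12(f(x_i)-y_i)^2$. For a target $w^*$, the *feature error* is
$$\gamma(W)=\min_u\|Wu-w^*\|^2 .$$

**Assumption 2.1 (Data and pre-training).**

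- The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere of $\mathbb R^d$, and $y_i=\langle w^*,x_i\rangle$ for a deterministic unit vector $w^*$.
- The sizes satisfy $n/d\to\infty$, $h/\ln n\to\infty$ and $h\le\sqrt d$.
- $W_0$ is deterministic with orthonormal columns, and $\gamma:=\gamma(W_0)\in[d^{-10},1/2]$.
- The head starts at $v_0\sim\mathcal N(0,\alpha^2I/h)$ for a fixed $\alpha\in[0,1]$.

We write $v^*=W_0^\top w^*$ for the best head on the pre-trained features.

**Private gradient dynamics.** Step $k$ is
$$\theta_{k+1}=\theta_k-\eta_k\Big(\sum_{i=1}^n\mathrm{clip}_{C_k}(\nabla_\theta\ell_i)+\sigma_kC_k\,\mathcal N(0,I)\Big).\tag{1}$$
An *LP step* has $\theta=v$, and an *FFT step* has $\theta=(W,v)$. This is the algorithm that the clipped Langevin diffusion of Ke et al. models. Under addition or removal of an example, a step costs $1/(2\sigma_k^2)$ in zero-concentrated privacy, and costs add (Bun and Steinke, 2016).

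**Definition 2.2 (Schedule and budget).** A schedule has any number $K=K(d)$ of steps. The type of each step and its parameters $\eta_k\ge0$ and $C_k,\sigma_k>0$ may depend on the dataset and on the past. A set of steps has *budget $b$* if, almost surely,
$$\frac{4n^2}{\pi d^2}\,\rho\le b,\qquad\text{where }\rho=\sum_k\frac1{2\sigma_k^2}.$$
Budgets are fixed as $d\to\infty$ unless stated otherwise. The *error* of a run is $\mathcal E=\|W_Kv_K-w^*\|^2$.

The error is $d$ times the mean squared test error. By Lemma A.1, the training loss is $(1+o(1))\frac n{2d}\mathcal E$.

Allowing schedules to see the data makes the lower bounds stronger. It also allows a random search, in which one injects ever larger noise until the backbone happens to be good. To exclude this, we treat a run with $\|W_K\|>M:=\exp(d^{1/4})$ as a numerical overflow and set $\mathcal E=\gamma(W_K)=\infty$. The schedules in our upper bounds use only $n,d,h,\gamma,\alpha,b$, the tolerance and the released iterates, so they are private.

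## 3 Feature Learning and Feature Distortion

In any fixed head direction, the sum of the clipped backbone gradients has norm at most about $Cn\sqrt{2/(\pi d)}$. The noise has norm about $C\sigma\sqrt d$. The budget $b$ is the squared ratio of these two quantities, summed over the steps. Our first theorem shows that this total limits feature learning.

**Theorem 3.1 (Limit on feature learning).** Let Assumption 2.1 hold and fix $\varepsilon>0$. Every schedule whose FFT steps have budget $b_F\ge0$ satisfies, w.h.p.,
$$\mathcal E\ \ge\ \gamma(W_K)\ \ge\ (1-\varepsilon)\,\gamma\,e^{-b_F}.$$
The same holds for every loss and every network of the form $f(x)=F(W^\top x)$, with $\mathcal E=d\,\mathbb E_x(f(x)-\langle w^*,x\rangle)^2$. The parameters of $F$ may be updated in any way, even without privacy.

In particular, the theorem covers deep ReLU networks with a first layer of width $h$.

DP-FFT faces a second obstacle. When the head has norm $\alpha$, the backbone dominates each per-example gradient. Moving the head a constant distance then forces backbone steps of total length $\Omega(\alpha)$. These steps inject noise, which later steps can remove only at the rate of Theorem 3.1. For a zero head, the feature norm $\|W_0^\top x_i\|\approx\sqrt{h/d}$ takes the place of $\alpha$.

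**Theorem 3.2 (DP-FFT must distort the features).** There is a universal $c\in(0,1/10)$ with the following property. Under Assumption 2.1, for every schedule of FFT steps with budget $b$, w.h.p.
$$\text{either}\quad\mathcal E\ge\tfrac14\qquad\text{or}\qquad\gamma(W_K)\ge c\,\Big(\gamma+\alpha^2+\frac hd\Big)e^{-b}.$$
In both cases $\mathcal E\ge c(\gamma+\alpha^2+h/d)e^{-b}$.

Ke et al. show, in their approximate ReLU model, that some feature deteriorates during an initial time interval. Theorem 3.2 bounds the distortion that remains at the end of training. Both theorems of this section are proved in Appendix B.

## 4 Optimal Convergence Rates

The following results hold under Assumption 2.1 and are proved in Appendix C.

**Theorem 4.1 (DP-LP).** A schedule of $O(\ln d)$ LP steps with budget $O(d^{-1/4}\ln d)$ attains $\mathcal E\le(1+o(1))\gamma$ w.h.p.

**Theorem 4.2 (DP-LP-FFT).** Fix $b_F,\varepsilon>0$. After the schedule of Theorem 4.1, a bounded number of FFT steps with budget $b_F$ attain $\mathcal E\le(1+\varepsilon)\gamma e^{-b_F}$ w.h.p.

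The FFT phase uses a very small clipping threshold and spends the same small budget $\beta$ on each step. At error $R^2$, a step moves the predictor a distance $\beta R$ toward the target and adds noise of squared norm $\beta R^2$. The new error is about $(1-\beta)^2R^2+\beta R^2\approx e^{-\beta}R^2$.

**Theorem 4.3 (DP-FFT).** There is a universal $c'$ such that, for each $b\ge1$, some schedule of FFT steps with budget $b$ attains $\mathcal E\le c'(\gamma+\alpha^2+h/d)e^{-b}$ w.h.p.

This schedule begins with one large step that moves the head to approximately $v^*$. It then continues as in Theorem 4.2.

## 5 Budget Allocation and the Product Law

We say that a class of schedules has optimal error $E\sim x$ if two conditions hold for every $\varepsilon>0$. Some schedule in the class has $\mathcal E\le(1+\varepsilon)x$ w.h.p., and every schedule in it has $\mathcal E\ge(1-\varepsilon)x$ w.h.p. We write $E\asymp x$ when universal constants replace $1\pm\varepsilon$. The next two corollaries follow directly from Sections 3 and 4.

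**Corollary 5.1 (Product law).** Under Assumption 2.1, the optimal errors at total budget $b\ge1$ are as follows.

| Schedules | Optimal error |
|---|---|
| DP-LP | $\sim\gamma$ |
| DP-FFT | $\asymp(\gamma+\alpha^2+h/d)\,e^{-b}$ |
| DP-LP-FFT | $\sim\gamma e^{-b}$ |
| Any interleaving of LP and FFT steps | $\sim\gamma e^{-b}$ |

In particular, for $\alpha=1$,
$$E_{\text{LP-FFT}}\ \asymp\ E_{\text{LP}}\cdot E_{\text{FFT}}.$$

For example, take $\alpha=1$ and $\gamma=e^{-b}$. Each single-phase method has optimal error of order $\gamma$, and their combination has error $\gamma^2$. This is the largest possible gain for $\alpha=1$, since a product is at least the square of its smaller factor.

The table also isolates the role of the head. If $\alpha=0$ and $\gamma\ge h/d$, probing first gains at most a constant factor. For very good features even a zero head does not close the gap: at $\gamma=d^{-2}$, DP-FFT loses a factor $\Omega(hd)$ for every $\alpha\in[0,1]$.

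**Corollary 5.2 (Utility curve).** If DP-LP-FFT gives a fixed fraction $\phi\in(0,1]$ of its budget $b$ to DP-LP, its optimal error is $\sim\gamma e^{-(1-\phi)b}$.

The best allocation therefore gives probing a positive but vanishing share. For $\alpha=1$ and fixed $\ell<\gamma$, the threshold budget for reaching error $\ell$ is $\ln(\gamma/\ell)$ with probing and $\ln(1/\ell)+O(1)$ without it. In terms of $\rho$, probing saves
$$\frac{\pi d^2}{4n^2}\Big(\ln\frac1\gamma+O(1)\Big),$$
whatever the target $\ell$.

Finally, momentum, Adam and weight averaging cannot improve the rate unless they take many more steps than Theorem 4.2 does.

**Proposition 5.3 (Other optimizers).** In Assumption 2.1, let $w^*=W_0v^*+\sqrt\gamma\,\zeta$, with $\zeta$ uniform on the unit sphere of $\mathrm{span}(W_0)^\perp$. Suppose an algorithm sees the labels only through $K$ noisy sums as in (1). It chooses the points $(W,v)$, the step types and the clipping thresholds adaptively, and uses deterministic $\sigma_k$ with budget $b$. If $Kh\ln d=o(d)$, then any output $\hat w$ satisfies
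$$\mathbb E\|\hat w-w^*\|^2\ge(1-o(1))\gamma e^{-b}.$$

The proof is in Appendix D.

## 6 Conclusion and Discussion

In the 2-layer linear model, the advantage of DP-LP-FFT survives optimal tuning of its competitors. Fine-tuning multiplies the feature error by $e^{-b}$ at best. Without probing, a term of order $\alpha^2+h/d$ is first added to that error. Probing removes this term at negligible cost, and additional phases gain nothing more.

**Limitations and open questions.** The lower bounds concern full-batch gradient methods with additive privacy accounting, and do not apply to all private algorithms. Theorem 3.2 uses the fact that both layers share a learning rate and a clipping threshold, while Theorem 3.1 does not. We assume isotropic inputs and noiseless labels. Our regime has $\rho\to0$, although arbitrarily slowly. The constants for DP-FFT are far from optimized, and we report no experiments. It remains open to treat label noise and subsampling, and to decide whether the product law holds for ReLU networks.

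## A Technical Results

Let $X$ have rows $x_i^\top$, let $P$ be the projection onto $\mathrm{span}(W_0,w^*)$, and let $\psi(t)=\max(-1,\min(1,t))$. Throughout, $d$ is sufficiently large.

**Lemma A.1 (Regularity of the data).** There is a deterministic $\delta\to0$ such that, with $\kappa=(1+\delta)n\sqrt{2/(\pi d)}$, the following hold w.h.p.

- **(D1)** $(1-2\delta)\kappa\le\sum_i|\langle x_i,z\rangle|\le\kappa$ for all unit $z$. Hence $\|\sum_it_ix_i\|\le\kappa\max_i|t_i|$ for all reals $t_i$.
- **(D2)** $\|\frac dnX^\top X-I\|\le\delta$.
- **(D3)** $|\sum_i\psi(\langle x_i,r\rangle)\langle x_i,z\rangle|\le\delta\kappa$ for all $r$ and all unit $z\perp r$.
- **(D4)** $h/(2d)\le\|W_0^\top x_i\|^2\le\|Px_i\|^2\le2h/d$ for all $i$.

*Proof.* We use three standard facts.

1. W.h.p. $\|\frac dnX^\top X-I\|=O(\sqrt{d/n})$ (Vershynin, Theorem 4.6.1).
2. The squared norm of the projection of $x_i$ onto a fixed $k$-dimensional space lies in $[\frac k{2d},\frac{3k}{2d}]$ except with probability $2e^{-\Omega(k)}$ (Dasgupta and Gupta).
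3. Over a class of sets of VC dimension $O(d)$, the largest deviation of the sample counts from their means has expectation $O(\sqrt{nd})$ (Vershynin, Theorem 8.3.23).

The first two give (D2) and (D4).

Let $\Delta$ be the largest deviation of $\sum_i\mathbf 1_H(x_i)\langle x_i,z\rangle$ from its mean, over half-spaces $H$ and unit $z$. Write
$$\langle x,z\rangle=\int_0^\infty\big(\mathbf 1[\langle x,z\rangle>s]-\mathbf 1[\langle x,z\rangle<-s]\big)\,ds$$
and split the integral at $L/\sqrt d$, where $L=(n/d)^{1/4}$. Intersections of two half-spaces have VC dimension $O(d)$, so the lower part contributes $O(L\sqrt n)$ in expectation. Since $(|t|-L/\sqrt d)_+\le t^2\sqrt d/L$, the upper part contributes at most $3n/(L\sqrt d)$ under (D2). Hence $\Delta=o(n/\sqrt d)$.

The sum in (D1) is within $2\Delta$ of its mean, which is $(1+o(1))n\sqrt{2/(\pi d)}$. Since $\psi(t)=\int_0^1(\mathbf 1[t>s]-\mathbf 1[t<-s])\,ds$, the sum in (D3) is also within $2\Delta$ of its mean, which is zero by symmetry. It remains to let $\delta\to0$ slowly enough. ∎

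From now on we work on the event of Lemma A.1. We describe step $k$ by
$$\beta_k=\frac{\kappa^2}{d\sigma_k^2},\qquad a_k=\eta_kC_k\kappa,\qquad s_k=\eta_kC_k\sigma_k=\frac{a_k}{\sqrt{d\beta_k}}.$$
Budget $b$ then means $\sum_k\beta_k\le(1+\delta)^2b$. We write $s_kZ_k$ and $s_kz_k$ for the backbone and head noise, where $Z_k$ and $z_k$ are standard Gaussian.

**Lemma A.2 (One FFT step).** Let $r=Wv-w^*$ and $\nu_i^2=\|v\|^2+\|W^\top x_i\|^2$. An FFT step is
$$W'=W-a\,gv^\top+sZ,\qquad v'=v-aW^\top g+sz,$$
where $g=\kappa^{-1}\sum_it_ix_i$ and $t_i=\psi(\nu_i\langle x_i,r\rangle/C)/\nu_i$, with $t_i=0$ if $\nu_i=0$. The vector $q=\|v\|g$ satisfies $\|q\|\le1$. If $v,r\ne0$, there is $\lambda\in[0,1]$ with
$$\Big\|q-\lambda\frac r{\|r\|}\Big\|\le\delta+3\sqrt{\frac hd}\,\frac{\|W\|}{\|v\|},\qquad\lambda\ge1-2\delta-\frac{nC}{\kappa\|v\|\|r\|}.$$

*Proof.* The $i$-th gradient is $\langle x_i,r\rangle(x_iv^\top,W^\top x_i)$, which has norm $|\langle x_i,r\rangle|\nu_i$. This gives the update. Since $\|v\||t_i|\le1$, (D1) gives $\|q\|\le1$.

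Put $\psi_i=\psi(\|v\|\langle x_i,r\rangle/C)$ and $\tilde q=\kappa^{-1}\sum_i\psi_ix_i$. Then
$$\big|\|v\|t_i-\psi_i\big|\le1-\|v\|/\nu_i\le\|W^\top x_i\|/\|v\|.$$
By (D2),
$$\|q-\tilde q\|\le\frac{\|X\|\,\|XW\|_F}{\kappa\|v\|}\le3\sqrt{\frac hd}\,\frac{\|W\|}{\|v\|}.$$
By (D3), the part of $\tilde q$ orthogonal to $r$ has norm at most $\delta$. Take $\lambda=\langle\tilde q,r\rangle/\|r\|$. Its bounds follow from (D1) and $\psi_i\langle x_i,r\rangle\ge(|\langle x_i,r\rangle|-C/\|v\|)_+$. ∎

The next lemma is the core of the lower bounds. Part (i) limits how fast a noisy walk can approach a point. Part (ii) says that a walk which ends near the point cannot have taken long steps.

**Lemma A.3 (Steering a Gaussian walk).** Let $r_{k+1}=r_k+s_k(\mu_k+\xi_k)$ in $\mathbb R^d$ for $k<K$, with $r_0\neq0$ deterministic. Here $\xi_k\sim\mathcal N(0,I)$ is independent of the past $\mathcal F_k$. The quantities $s_k\ge0$, $\mu_k$ and $\beta_k$ are $\mathcal F_k$-measurable, with $\|\mu_k\|^2\le d\beta_k$ and $\sum_k\beta_k\le B$. For $t\in(0,1)$ put
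$$m=\frac{t(d-2)}2,\qquad\tau=\frac d{(1-t)(d-2)},\qquad N=d\sum_ks_k^2,\qquad A=\sum_ks_k\sqrt{d\beta_k}.$$
Then for every $\ell>0$:

(i) $\Pr[\|r_K\|^2\le\ell]\le(\ell e^{\tau B}/\|r_0\|^2)^m$.

(ii) $\Pr[\|r_K\|^2\le\ell\text{ and }\max(N,A^2)>100\,\ell e^{\tau B}]\le(B+1)2^{-m}$.

*Proof.* **The potential.** For $S\ge0$ let $U(r,S)=\mathbb E\|r+\sqrt{S/d}\,\xi\|^{2-d}$. By Newton's theorem on spherical averages,
$$U(r,S)=\mathbb E\max\big(\|r\|,\sqrt{S/d}\,\|\xi\|\big)^{2-d}.$$
So $U$ is nonincreasing in $S$. Since $\Gamma(x+1)\ge(x/e)^x$, for $d\ge22$ we also have
$$U(r,S)\le U(0,S)=\frac{(d/(2S))^{(d-2)/2}}{\Gamma(d/2)}\le(3/S)^{(d-2)/2}.\tag{2}$$

Let $S'=(S-ds^2)_+$. Then $\mathbb E\,U(r+s\xi,S')=U(r,S'+ds^2)\le U(r,S)$. Shifting $\xi$ by $\mu$ multiplies its density by $D=e^{\langle\mu,\xi\rangle-\|\mu\|^2/2}$, and
$$(\mathbb ED^{1/(1-t)})^{1-t}=\exp\Big(\frac{t\|\mu\|^2}{2(1-t)}\Big).$$
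For $\|\mu\|^2\le d\beta$, Hölder's inequality therefore gives
$$\mathbb E\big[U(r+s(\mu+\xi),S')^t\big]\le U(r,S)^t\,e^{m\tau\beta}.\tag{3}$$

**Part (i).** By (3) with $S=0$, the process $\|r_k\|^{-2m}\exp(-m\tau\sum_{j<k}\beta_j)$ is a supermartingale. Apply Markov's inequality at time $K$.

**Part (ii).** Let $B_k=\beta_0+\dots+\beta_k$. For integers $0\le j\le B$, let $I_j=\{k:j\le B_k<j+1\}$ and $N_j=d\sum_{k\in I_j}s_k^2$.

Fix $j$ and put $S=6\ell e^{\tau(B-j)}$. The event that $k$ is the first index with $B_k\ge j$ belongs to $\mathcal F_k$. On this event, define for $l>k$
$$S_l=\Big(S-d\sum_{i=k}^{l-1}s_i^2\Big)_+,\qquad Y_l=U(r_l,S_l)^t\,e^{-m\tau(B_{l-1}-B_k)}.$$
By (3), $(Y_l)_{l>k}$ is a supermartingale. Applying (3) with zero drift at the point $r_k+s_k\mu_k$, and then (2), gives $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le(3/S)^m$.

If $N_j\ge S$ and $\|r_K\|^2\le\ell$, then such an index $k$ exists, $S_K=0$, and $Y_K\ge(6/S)^m$. By Markov's inequality this has probability at most $2^{-m}$.

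Outside these at most $B+1$ events, $\|r_K\|^2\le\ell$ implies $N_j\le6\ell e^{\tau B}e^{-j}$ for all $j$. Summing gives $N\le10\ell e^{\tau B}$. Since $\sum_{k\in I_j}\beta_k\le j+1$, two applications of Cauchy–Schwarz give
$$A^2\le\Big(\sum_j\sqrt{(j+1)N_j}\Big)^2\le\frac{6\ell e^{\tau B}}{(1-e^{-1/2})^3}\le100\,\ell e^{\tau B}.\qquad∎$$

**Lemma A.4 (Accumulated noise).** For a schedule of FFT steps, let $N=d\sum_ks_k^2$. For every $S>0$,
$$\Pr\Big[N\le S,\ \max_k\Big\|\sum_{j<k}s_jZ_j\Big\|>6\sqrt S\Big]\le e^{-d},\qquad\Pr\Big[N\le S,\ \max_k\Big\|\sum_{j<k}s_jz_j\Big\|>\sqrt S\Big]\le\frac hd.$$

*Proof.* Stop both sums just before $d\sum_js_j^2$ would exceed $S$. This is a stopping time because $s_j$ is predictable.

For fixed unit $y,u$, the stopped martingale $\sum_js_jy^\top Z_ju$ has conditionally Gaussian increments of total variance at most $S/d$. It ever exceeds $3\sqrt S$ with probability at most $e^{-9d/2}$. The operator norm is at most twice the maximum of this bilinear form over $\frac14$-nets of the two spheres, which contain at most $9^{d+h}$ pairs. This proves the first bound.

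The stopped head sum has second moment at most $Sh/d$, so Doob's inequality proves the second. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.1

Negating the component of $x$ orthogonal to $\mathrm{span}(W_K)$ preserves $f(x)$ and the law of $x$. Averaging the squared error over this reflection gives $\mathcal E\ge\gamma(W_K)$.

For any $F$ and any loss, the backbone part of a clipped gradient has the form $x_ic_i^\top$ with $\|c_i\|\le C_k$. Fix $u\in\mathbb R^h$ and let $r_k(u)=W_ku-w^*$. By (D1), the drift of $r_k(u)$ in an FFT step has norm at most $a_k\|u\|$. Its noise is $s_kZ_ku$. LP steps do not move it.

Lemma A.3 therefore applies with $B=(1+\delta)^2b_F$, with noise scale $s_k\|u\|$ in FFT steps, and with zero noise and zero budget in LP steps.

Let $\mathcal U$ be an $M^{-2}$-net of the ball of radius $d$ in $\mathbb R^h$, with
$$|\mathcal U|\le(3dM^2)^h=e^{O(d^{3/4})}.$$
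Assume $\varepsilon<1$, and fix $t>0$ so small that $e^{\tau B}\le e^{b_F}/(1-\varepsilon/4)$ for large $d$. By Lemma A.3(i), each $u$ satisfies
$$\|r_K(u)\|^2\ge(1-\varepsilon/2)e^{-b_F}\|r_0(u)\|^2$$
except with probability $e^{-\Omega(d)}$. So w.h.p. this holds on all of $\mathcal U$.

Suppose there is no overflow. Rounding $u$ to $\mathcal U$ changes $r_0(u)$ and $r_K(u)$ by at most $1/M=o(\sqrt\gamma)$, while $\|r_0(u)\|\ge\sqrt\gamma$. Hence
$$\|r_K(u)\|^2\ge(1-\varepsilon)e^{-b_F}\|r_0(u)\|^2\qquad\text{whenever }\|u\|\le d.$$
For $\|u\|=d$ the right side exceeds $1=\|r_K(0)\|^2$. By convexity, every minimizer of $\|r_K(u)\|$ lies in the ball. Since $\|r_0(u)\|^2\ge\gamma$, the theorem follows. ∎

### B.2 Proof of Theorem 3.2

Let $\Lambda=\alpha^2$ if $\alpha>0$, and $\Lambda=h/d$ if $\alpha=0$. Let $c_0=10^{-9}$. We show that, w.h.p.,
$$\gamma(W_K)\le c_0\Lambda e^{-b}\quad\Longrightarrow\quad\mathcal E\ge\tfrac14.\tag{4}$$
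For large $d$ we have $\gamma+\alpha^2+h/d\le3\max(\gamma,\Lambda)$. So (4) and Theorem 3.1 prove the theorem with $c=c_0/3$.

**Step 1: good final features force a short run.** Let $A=\sum_ka_k$ and $N=d\sum_ks_k^2$. Put $\ell=2c_0\Lambda e^{-b}$ and $S=400c_0\Lambda$. With $B=(1+\delta)^2b$, fix $t$ so that $e^{\tau B}\le2e^b$ for large $d$.

Apply Lemma A.3(ii), and Lemma A.4 at level $S/\|u\|^2$, to every nonzero $u\in\mathcal U$. By a union bound, w.h.p. every such $u$ with $\|r_K(u)\|^2\le\ell$ satisfies
$$\|u\|A\le\sqrt S,\qquad\|u\|^2N\le S,\qquad\|u\|\max_k\|W_k-W_0\|\le7\sqrt S.$$
The last bound uses that the backbone drift in step $k$ has norm at most $a_k$.

Assume the premise of (4). By Section B.1 the best head lies in the ball of radius $d$. Rounding it gives a nonzero $u\in\mathcal U$ with $\|r_K(u)\|^2\le\ell$. Then
$$1-\sqrt\ell\le\|W_Ku\|\le\|u\|+7\sqrt S,$$
so $\|u\|\ge\frac12$ and $N\le4S$. Apply the second bound of Lemma A.4 at level $4S$. Since $14\sqrt S\le\sqrt\Lambda/100$, outside an event of vanishing probability we obtain
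$$\max\Big\{A,\ \max_k\|W_k-W_0\|,\ \max_k\Big\|\sum_{j<k}s_jz_j\Big\|\Big\}\le\frac{\sqrt\Lambda}{100}.\tag{5}$$
It remains to show that (5) prevents the head from learning. Write $r_k=W_kv_k-w^*$.

**Step 2: the case $\alpha>0$.** Let $\hat v=v_0/\|v_0\|$. Since $h\to\infty$,
$$\|v_0\|=\alpha+o(1),\qquad\langle\hat v,v^*\rangle=o(1),\qquad\|r_0\|^2=1+\alpha^2+o(1).\tag{6}$$
We prove by induction that
$$\|v_k-v_0\|\le\tfrac1{10},\qquad|\langle v_k-v_0,\hat v\rangle|\le\tfrac\alpha3.\tag{7}$$
Suppose (7) holds at time $k$. Then $\alpha/2\le\|v_k\|\le2$, and $r_k$ is within $\alpha/50$ of $W_0v_k-w^*$. It follows that
$$\|r_k\|\ge\tfrac12,\qquad|\langle W_0\hat v,r_k\rangle|\le2\alpha.$$
Lemma A.2 now gives
$$|\langle W_k\hat v,q_k\rangle|\le4\alpha+\alpha/100+o(1)\le5\alpha,$$
where the $o(1)$ term is uniform in $k$.

The head drift $a_kW_k^\top q_k/\|v_k\|$ thus has norm at most $3a_k/\alpha$, and its component along $\hat v$ is at most $10a_k$ in absolute value. Sum over the steps up to $k$ and use (5). The two quantities in (7) at time $k+1$ are at most $0.04$ and $0.11\alpha$. This closes the induction, so $\|r_K\|\ge\frac12$.

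**Step 3: the case $\alpha=0$.** Call $i$ *bad* at time $k$ if $\|W_k^\top x_i\|<\frac12\sqrt{h/d}$. By (D4), a bad $i$ has $\|(W_k-W_0)^\top x_i\|\ge\frac15\sqrt{h/d}$. By (D2), (5) and $h\le\sqrt d$, the number of bad indices is at most
$$\frac{25d}h\|X(W_k-W_0)\|_F^2\le50n\|W_k-W_0\|^2\le\frac{nh}{200d}\le\kappa.$$
In Lemma A.2, every index has $\|t_iW_k^\top x_i\|\le1$, and every index that is not bad has $|t_i|\le2\sqrt{d/h}$. Applying (D1) to the latter gives
$$\|W_k^\top g_k\|\le1+2\|W_k\|\sqrt{d/h}\le4\sqrt{d/h}.$$
By (5), $\|v_K\|\le0.05$, and so $\|r_K\|\ge\frac12$. This proves (4). ∎

## C Proofs of the Convergence Rates

### C.1 Proof of Theorem 4.1

Let $\delta'=\delta+4d^{-1/8}$, $R_0=2$ and $R_{k+1}^2=\gamma+\delta'^2R_k^2$. Run $J=\lceil20\ln d\rceil$ LP steps with
$$\eta_k=d/n,\qquad C_k=2hR_k/d,\qquad\beta_k=d^{-1/4}.$$
W.h.p. $\|r_0\|\le R_0$ and $\|z_k\|\le2\sqrt h$ for all $k<J$.

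Suppose $\|r_k\|\le R_k$. Since $r_k=Pr_k$, (D4) shows that no gradient is clipped. Since $W_0^\top r_k=v_k-v^*$,
$$v_{k+1}-v^*=-W_0^\top\big(\tfrac dnX^\top X-I\big)r_k+s_kz_k.$$
From $\kappa\le n/\sqrt d$ we get $s_k\le2hR_k/(d\sqrt{\beta_k})$, so $\|s_kz_k\|\le4d^{-1/8}R_k$. Hence $\|v_{k+1}-v^*\|\le\delta'R_k$, and
$$\|r_{k+1}\|^2=\gamma+\|v_{k+1}-v^*\|^2\le R_{k+1}^2.$$
Finally, $R_J^2\le\gamma/(1-\delta'^2)+4\delta'^{2J}=(1+o(1))\gamma$. ∎

### C.2 Proof of Theorem 4.2

The theorem follows from Section C.1 and the next lemma, applied with $L=1$ and $R_J$ as the initial radius. In the lemma, time is counted from the start of the phase.

**Lemma C.1 (The FFT phase).** Fix $b',\varepsilon,L>0$. Suppose that w.h.p. the current state has $\|W\|\le L$ and $\|Wv-w^*\|\le R_0$, where $R_0\in(0,0.9]$ is deterministic and may depend on $d$. Then a bounded number of FFT steps with budget $b'$ attain $\mathcal E\le(1+\varepsilon)R_0^2e^{-b'}$ w.h.p.

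*Proof.* Take a large constant $K$ and use
$$\beta_k=\beta=\frac{b'}K,\qquad R_k^2=R_0^2(1-\beta+\beta^{5/4})^k,\qquad a_k=\frac{\beta R_k}{\|v_k\|},\qquad C_k=\frac{\kappa\|v_k\|R_k}{nd}.$$
If $v_k=0$, skip the step. We prove by induction that $\|r_k\|\le R_k$ w.h.p. This suffices, because $(1-\beta+\beta^{5/4})^K\to e^{-b'}$ as $K\to\infty$. Below, the constants in $O(\cdot)$ depend only on $L$ and $b'$.

**The backbone stays bounded.** Suppose $\|r_j\|\le R_j$ for all $j\le k$. Then $\|W_j\|\|v_j\|\ge0.1$, so $a_j\le10\beta\|W_j\|$. The $d\times Kh$ Gaussian matrix $[Z_0\cdots Z_{K-1}]$ has norm at most $2\sqrt d$ w.h.p. Hence, for $l\le k+1$,
$$\|W_l\|\le L+\sum_{j<l}a_j+2\Big(\sum_{j<l}\frac{a_j^2}\beta\Big)^{1/2}\le L+10(\sqrt{b'}+2)\Big(\beta\sum_{j<l}\|W_j\|^2\Big)^{1/2}.$$
Squaring and applying the discrete Gronwall inequality gives $\|W_l\|=O(1)$. In particular, $1/\|v_k\|=O(1)$ and there is no overflow.

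**The error contracts.** Drop the index $k$. Lemma A.2 gives
$$r=\|r\|q+o(R),\tag{8}$$
which also holds trivially when $r=0$. The increments satisfy $\|W'-W\|=O(\sqrt\beta R)$ and $\|v'-v\|=O(\beta R)+o(R)$. The head noise is $o(R)$ because $h=o(d)$. Expanding $W'v'$ gives
$$r'=r-\beta R\,Hq+\sqrt\beta R\,\xi+O(\beta^{3/2}R)+o(R),$$
where
$$H=I+\frac{WW^\top}{\|v\|^2},\qquad\xi=\frac{Zv}{\sqrt d\,\|v\|}.$$

Given the past, $\xi\sim\mathcal N(0,I/d)$. So $\|\xi\|=1+o(1)$ and $\langle\xi,r-\beta RHq\rangle=o(R)$. Since $H\succeq I$ and $\|H\|=O(1)$, (8) gives
$$\langle r,Hq\rangle\ge\|r\|\|q\|^2-o(R)=\|r\|-o(R).$$
Therefore
$$\|r'\|^2\le\|r\|^2-2\beta R\|r\|+\beta R^2+O(\beta^{3/2}R^2)+o(R^2).$$
The first three terms are convex in $\|r\|\in[0,R]$. For $\beta\le\frac12$ their maximum is $(1-\beta)R^2$. Taking $K$ large and then $d\to\infty$ gives $\|r'\|^2\le(1-\beta+\beta^{5/4})R^2$ w.h.p. ∎

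### C.3 Proof of Theorem 4.3

We construct one FFT step with $\beta_0=\min(b,8)$ after which, w.h.p., $\|W_1\|$ is bounded and $\|r_1\|\le R$. Here $R$ is deterministic, $R^2=O(\gamma+\alpha^2+h/d)$ with a universal constant, and $R\le0.9$ when $\beta_0=8$. If $b\le8$ we stop there. Otherwise we apply Lemma C.1 with $b'=b-8$. In both cases the final error is at most $2e^8R^2e^{-b}$.

**The case $\alpha>0$.** Take $a=\alpha\sqrt{1+\alpha^2}$ and $C=\kappa/(nd)$. By (6) and Lemma A.2, $a=\|v_0\|\|r_0\|+o(1)$ and $q=r_0/\|r_0\|+o(1)$. Hence
$$v_1=v_0-W_0^\top r_0+o(1)=v^*+o(1),\qquad W_1=W_0-aq\hat v^\top+sZ,$$
and $\|W_1\|$ is bounded w.h.p. Since $\langle\hat v,v^*\rangle=o(1)$,
$$r_1=(W_0v^*-w^*)+sZv^*+o(1),\qquad\|r_1\|^2\le\gamma+2\alpha^2/\beta_0+o(1).$$
Take $R^2=\gamma+2.4\alpha^2/\beta_0$. This is at most $0.8$ when $\beta_0=8$.

**The case $\alpha=0$.** The backbone gradient vanishes at $v_0=0$, so
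$$W_1=W_0+sZ,\qquad v_1=\eta C\sum_i\chi_i+sz,\qquad\chi_i=\mathrm{clip}_1(y_iW_0^\top x_i/C).$$
Over the randomness of the data, the $\chi_i$ are i.i.d. with norm at most one. By symmetry, $\mathbb E\chi_i=p\,v^*/\|v^*\|$ for a number $p$ that depends only on $d,h,\gamma,C$.

Let $G_0,\dots,G_h$ be independent standard Gaussians. As $C\to0$,
$$p\to\mathbb E\,\frac{\mathrm{sign}(\sqrt{1-\gamma}\,G_1+\sqrt\gamma\,G_0)\,G_1}{\|(G_1,\dots,G_h)\|}\ \ge\ \mathbb E\,\frac{\mathbf 1[|G_0|<|G_1|]\,|G_1|}{\|(G_1,\dots,G_h)\|}=\Omega(h^{-1/2}).$$
The inequality averages over the sign of $G_0$ and uses $\gamma\le\frac12$. Choose $C$ so that $p$ is at least half this limit, and choose $\eta$ so that $\eta Cnp=\|v^*\|$.

Then $\eta C\sum_i\chi_i$ has mean $v^*$ and total variance at most $1/(np^2)=O(h/n)=o(h/d)$. Also $a\le\kappa/(np)=O(\sqrt{h/d})$, and both noise terms have norm at most $2a$ w.h.p. So we may take $R=\sqrt\gamma+O(\sqrt{h/d})$, which is below $0.9$ for large $d$. ∎

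## D Proof of Proposition 5.3

Condition on the algorithm's own randomness and on inputs satisfying (D1). Both are independent of $\zeta$.

After division by $\sigma_kC_k$, the $k$-th answer is a signal plus standard Gaussian noise. By Lemma A.2, the backbone signal has squared Frobenius norm at most $\kappa^2/\sigma_k^2=d\beta_k$. The head signal lies in $\mathbb R^h$ and has squared norm at most $n^2/\sigma_k^2\le2d^2\beta_k$. By the chain rule and the Gaussian capacity bound, the mutual information between $\zeta$ and the answers satisfies
$$I\le\sum_k\Big(\frac{d\beta_k}2+\frac h2\ln(1+2d^2\beta_k)\Big)\le\frac d2\,(b+o(1)).$$

Let $d'=d-h$. For any point $y$ and $0<x<1$, the set $\{\zeta:\|\zeta-y\|\le x\}$ lies in a cap of angular radius $\arcsin x$. Such a cap has measure at most $x^{d'-1}$. Integrating this tail bound gives
$$\mathbb E\|\zeta-y\|^{-(d'-2)}\le d'.$$

Put $\hat\zeta=(\hat w-W_0v^*)/\sqrt\gamma$. The Donsker–Varadhan inequality gives
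$$-(d'-2)\,\mathbb E\ln\|\zeta-\hat\zeta\|\le I+\ln d'.$$
By Jensen's inequality,
$$\mathbb E\|\hat w-w^*\|^2\ge\gamma\exp\Big(-\frac{2(I+\ln d')}{d'-2}\Big)\ge\gamma e^{-b-o(1)}.$$
Since (D1) holds w.h.p., removing the conditioning costs a factor $1-o(1)$. ∎
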